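# Finite-State Dimension and Dictionary Decompressors

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof that finite-state dimension and strong dimension, defined by information lossless compressors, equal the optimal ratios achieved by arbitrary finite-state decompressors. The proof uses one dictionary construction and two counting estimates. The alphabet is any finite set with at least two symbols.

Doty and Moser derived this characterization from their main theorem, which asserts that lossless decompressors of bounded size match lossy ones of a given size on every string, with no increase in program length. That assertion is shown to be false: a fixed four-state transducer beats every finite family of lossless transducers by a linear margin on some string of each sufficiently large length. The assertion becomes true if programs may grow by a factor $1+\epsilon$, with the size bound depending on $\epsilon$, and the dictionary construction proves this as well.

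## 1 Introduction

Does a finite-state decompressor gain anything by being allowed to lose information? This paper shows that it gains nothing in the optimal ratio achievable on an infinite sequence, although it can gain on individual strings.

More precisely, the *finite-state dimension* $\dim_{\mathrm{FS}}(S)$ [3] and *strong dimension* $\mathrm{Dim}_{\mathrm{FS}}(S)$ [1] of a sequence $S$ are the optimal lower and upper compression ratios achieved on $S$ by information lossless finite-state transducers. For decompression, let $\mathrm{D}^k_{\mathrm{FS}}(x)$ be the length of a shortest input from which some transducer of description size at most $k$ produces $x$. Let $\mathrm{D}^k_{\mathrm{ILFS}}(x)$ be the same quantity for lossless transducers. Doty and Moser [4] state two results.

1. *The characterization* [4, Theorem 3.11], announced in their abstract. For every sequence $S$,
$$\dim_{\mathrm{FS}}(S)=\lim_{k\to\infty}\liminf_{n\to\infty}\frac{\mathrm{D}^k_{\mathrm{FS}}(S\upharpoonright n)}{n}, \tag{1.1}$$
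and likewise for $\mathrm{Dim}_{\mathrm{FS}}$ with $\limsup$.

2. *The exact inequality* [4, Theorem 3.10], which they designate as their main theorem and use to derive (1.1). For every $k$ there is a $k'$ such that
$$\mathrm{D}^{k'}_{\mathrm{ILFS}}(x)\le \mathrm{D}^k_{\mathrm{FS}}(x)\quad\text{for all strings } x. \tag{1.2}$$

The second statement cannot be proved as it stands, because it is false over every alphabet with at least two symbols. It remains false when $o(|x|)$ is added to the right side (Theorem 4.3). Over the same alphabets, we prove the first statement at full strength (Theorem 3.3). We prove the second with a factor $1+\epsilon$ on the right side and $k'$ depending on $\epsilon$ (Corollary 3.4). These two proofs are contained in §3 and use no outside result. The counterexample in §4 is independent of them.

The idea of §3 is to collect the strings that a given machine handles with about $m$ code symbols. Over an alphabet of size $b$ there are only $O(m^2b^m)$ of them. Cut $x$ into phrases, each of which runs out of this collection. Every phrase then costs the given machine $m$ symbols, while its index in a dictionary takes at most $(1+\epsilon)m$. The same argument turns a decompressor into a compressor and a compressor into a decompressor.

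Doty and Moser credit a result very close to the characterization to Sheinwald, Lempel, and Ziv [9]. Their own argument uses an inversion theorem for lossless transducers, a finiteness lemma for minimal pairs of colliding paths, and an iterated removal of those pairs. The simplest other route known to us is that of Kozachinskiy and Shen [5] (see also [10]). It compares automatic description length with block entropy, using both directions of the source coding theorem. The equivalence of block entropy with lossless compression [12, 2] then leads to (1.1). Our proof compares the two kinds of machine directly, string by string, with no block frequencies, entropy, Kraft inequality, or inversion theorem.

Several ingredients have earlier sources. The dictionary is a variable-to-fixed length code of the kind introduced by Tunstall [11]. Counting phrases by their outputs and endpoint states is due to Ziv and Lempel [12]. The two properties we exploit, that descriptions can be cut into pieces and that few strings have short descriptions, are isolated in [5, 10] as *superadditivity* and *calibration*. We know of no earlier counterexample to (1.2).

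## 2 Preliminaries

### 2.1 Notation

Fix a finite alphabet $\Sigma$ of size $b\ge2$ containing $0$ and $1$. The empty string is $\lambda$, the length of $x$ is $|x|$, and $S\upharpoonright n$ consists of the first $n$ symbols of $S\in\Sigma^\infty$. We write $u\sqsubseteq x$ when $u$ is a prefix of $x$. A set is *prefix-closed* if it contains every prefix of each member, and *prefix-free* if no member is a proper prefix of another. Substrings are always contiguous, and $\min\emptyset=\infty$.

### 2.2 Finite-State Compression and Decompression

We use the model of [4]. A *finite-state transducer (FST)* $T=(Q,\delta,\nu,q_0)$ has a finite state set $Q$, a transition function $\delta:Q\times\Sigma\to Q$, an output function $\nu:Q\times\Sigma\to\Sigma^*$, and an initial state $q_0$ from which all states are reachable. Unreachable states in our constructions are tacitly discarded.

Reading $w$ from a state $q$ traces a *path* of length $|w|$. The concatenation of the outputs along it is $T_q(w)$, and $T(w)=T_{q_0}(w)$. A *program* for $x$ is an input $\pi$ with $T(\pi)=x$.

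We call $T$ *information lossless* (an *ILFST*) if $T(w)$ and the final state together determine $w$. In that case the same is true from any starting state $q$, since an input leading to $q$ can be prepended. The two dimensions are
$$\dim_{\mathrm{FS}}(S)=\inf_{T\in\mathrm{ILFST}}\liminf_{n\to\infty}\frac{|T(S\upharpoonright n)|}{n},\qquad
\mathrm{Dim}_{\mathrm{FS}}(S)=\inf_{T\in\mathrm{ILFST}}\limsup_{n\to\infty}\frac{|T(S\upharpoonright n)|}{n}.$$

Let $|T|$ be the length of $T$ in a fixed binary encoding. The FSTs and ILFSTs with $|T|\le k$ form finite sets $\mathrm{FST}^{\le k}$ and $\mathrm{ILFST}^{\le k}$. Put
$$\mathrm{D}_T(x)=\min\{\,|\pi| : T(\pi)=x\,\},$$
$$\mathrm{D}^k_{\mathrm{FS}}(x)=\min_{T\in\mathrm{FST}^{\le k}}\mathrm{D}_T(x),\qquad
\mathrm{D}^k_{\mathrm{ILFS}}(x)=\min_{T\in\mathrm{ILFST}^{\le k}}\mathrm{D}_T(x).$$

## 3 Dictionaries and Finite-State Decompression

The following lemma builds a compressor and a decompressor whose phrases avoid a prescribed set.

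**Lemma 3.1.** *Let $r\ge1$, and let $Y\subseteq\Sigma^*$ be prefix-closed with $|Y|\le b^{r-1}$. There are ILFSTs $C$ and $U$ such that every $x\in\Sigma^*$ has a factorization $x=p_1\cdots p_sz$, with each $p_i$ nonempty and outside $Y$, for which*
$$|C(x)|=rs\qquad\text{and}\qquad \mathrm{D}_U(x)\le r(s+2).$$

*Proof.* By repeatedly adding a shortest missing string, enlarge $Y$ to a prefix-closed set $Z$ of size $(b^r-1)/(b-1)$. The set of *phrases* $P=Z\Sigma\setminus Z$ has size $b|Z|-(|Z|-1)=b^r$. It is prefix-free, because every proper prefix of a phrase lies in $Z$. Fix a bijection $h:P\to\Sigma^r$.

The compressor $C$ has state set $Z$ and initial state $\lambda$. On reading $a$ in state $z$, it moves silently to $za$ if $za\in Z$. Otherwise it outputs $h(za)$ and returns to $\lambda$. Thus $C$ cuts $x$ into $p_1\cdots p_sz$ with $p_i\in P$, outputs $h(p_1)\cdots h(p_s)$, and ends in state $z$. The output and final state determine $x$, so $C$ is lossless.

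The decompressor $U$ stores its first $r$ input symbols permanently, as a number $0\le d<b^r$. It translates each later block $w\in\Sigma^r$ into $h^{-1}(w)$, but holds back in its state the last $d$ symbols of the translation so far (all of them, if there are fewer). The output followed by the held symbols is a concatenation of phrases. Since $P$ is prefix-free, it determines the translated blocks. The rest of the input is stored in the state, so $U$ is lossless.

Since $Z$ is finite, $z$ extends to a phrase $p$. Let $d=|p|-|z|\le|Z|<b^r$. The encoding of $d$ followed by $h(p_1)\cdots h(p_s)h(p)$ is a program for $x$ on $U$. □

Two choices of $Y$ give the two directions of the comparison.

**Theorem 3.2.** *Let $\epsilon>0$.*

1. *For every $k$, there is an ILFST $C$ such that $|C(x)|\le(1+\epsilon)\,\mathrm{D}^k_{\mathrm{FS}}(x)$ for all $x$.*
2. *For every ILFST $T$, there are an ILFST $U$ and a constant $c$ such that $\mathrm{D}_U(x)\le(1+\epsilon)|T(x)|+c$ for all $x$.*

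*Proof.* In each part we define, for $m\ge1$, a prefix-closed set $Y$ of size $O(m^2b^m)$. We then fix $m$ so large that Lemma 3.1 applies with $r=\lfloor(1+\epsilon)m\rfloor$.

(1) Let $Y$ consist of all substrings of the strings $T_q(w)$, where $T\in\mathrm{FST}^{\le k}$, $q$ is a state of $T$, and $|w|\le m$. There are $O(b^m)$ strings $T_q(w)$, each of length $O(m)$, so $|Y|=O(m^2b^m)$.

Suppose $T(\pi)=x$ with $T\in\mathrm{FST}^{\le k}$. Cut $\pi$ after every $m$th symbol, and cut $x$ at the corresponding places. All substrings of the resulting pieces of $x$ lie in $Y$, so each $p_i$ has a cut strictly inside it. Hence $s\le|\pi|/m$, and $|C(x)|=rs\le(1+\epsilon)|\pi|$.

(2) Let $Y$ consist of the strings $y$ with $|T_q(y)|<m$ for some state $q\in Q$. Such a $y$ is determined by $q$, the output, and the final state, so $|Y|\le|Q|^2b^m$.

While reading $x$, the machine $T$ outputs at least $m$ symbols on each $p_i$. Hence $s\le|T(x)|/m$, and $\mathrm{D}_U(x)\le r(s+2)\le(1+\epsilon)|T(x)|+2r$. □

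The characterization follows by taking limits.

**Theorem 3.3.** *For every $S\in\Sigma^\infty$,*
$$\dim_{\mathrm{FS}}(S)=\lim_{k\to\infty}\liminf_{n\to\infty}\frac{\mathrm{D}^k_{\mathrm{FS}}(S\upharpoonright n)}{n}
\quad\text{and}\quad
\mathrm{Dim}_{\mathrm{FS}}(S)=\lim_{k\to\infty}\limsup_{n\to\infty}\frac{\mathrm{D}^k_{\mathrm{FS}}(S\upharpoonright n)}{n}.$$

*Proof.* The limits in $k$ are infima, since $\mathrm{D}^k_{\mathrm{FS}}$ is nonincreasing in $k$. In Theorem 3.2, put $x=S\upharpoonright n$, divide by $n$, and take $\liminf$ or $\limsup$. Part 1 shows that each left side is at most $1+\epsilon$ times the corresponding right side. Part 2, together with $\mathrm{D}^{|U|}_{\mathrm{FS}}\le\mathrm{D}_U$, shows the reverse. Let $\epsilon\to0$. □

Since $U$ is a single lossless machine, the same proof works with $\mathrm{D}^k_{\mathrm{ILFS}}$ in place of $\mathrm{D}^k_{\mathrm{FS}}$. It also gives the form $\dim_{\mathrm{FS}}(S)=\inf_{T\in\mathrm{FST}}\liminf_n \mathrm{D}_T(S\upharpoonright n)/n$ used in [6].

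Composing the two parts of Theorem 3.2 gives the corrected form of (1.2).

**Corollary 3.4.** *For every $k$ and every $\epsilon>0$, there is a $k'$ such that, for all $x\in\Sigma^*$,*
$$\mathrm{D}^{k'}_{\mathrm{ILFS}}(x)\le(1+\epsilon)\,\mathrm{D}^k_{\mathrm{FS}}(x).$$

*Proof.* Theorem 3.2, applied with a smaller parameter, yields an ILFST $U$ and a constant $c$ with $\mathrm{D}_U(x)\le(1+\epsilon/2)\mathrm{D}^k_{\mathrm{FS}}(x)+c$. This suffices except for the finitely many $x$ with $\mathrm{D}^k_{\mathrm{FS}}(x)<2c/\epsilon$.

The string $\lambda$ has the empty program on $U$. Any other exceptional $x$ has $\mathrm{D}^k_{\mathrm{FS}}(x)\ge1$. It has a one-symbol program on the ILFST that stores its first input symbol while printing $x$, and copies its input thereafter. Let $k'$ bound the sizes of $U$ and these finitely many machines. □

## 4 Information Loss and Exact Program Length

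We now show that Corollary 3.4 fails for $\epsilon=0$. A lossy machine can decompress for as long as its program wishes and then switch to plain copying, leaving no record of when it switched. The two lemmas below show that a finite family of lossless machines cannot imitate this.

We use one outside result, the Kraft–McMillan inequality [7]: *if $(w_i)$ is a finite or countable family in $\Sigma^*$ such that distinct finite sequences of indices give distinct concatenations, then $\sum_i b^{-|w_i|}\le1$.* The countable case follows from the finite one. In particular, the inequality holds for every prefix-free set of nonempty strings.

Fix a finite family $F$ of ILFSTs. Let $K\ge1$ bound both the number of states and the output length of each transition, for all machines in $F$. Call a state $q$ of $U\in F$ *slow* if
$$|U_q(v)|\le|v|+K\quad\text{for all }v\in\Sigma^*,$$
and *fast* otherwise. A path is *fast* if all its states are fast.

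**Lemma 4.1.** *There is a string $u$ with the following property. If $U\in F$, $u\sqsubseteq U(\pi)$, and $U$ visits a slow state on input $\pi$, then $|\pi|\ge|U(\pi)|-|u|-K$.*

*Proof.* Call $\alpha$ an *entrance* of $U$ if it leads from the initial state to a slow state and no proper prefix of it does. It suffices to find a $u$ that is not a prefix of $U(\alpha)$ for any $U\in F$ and any entrance $\alpha$ of $U$. Indeed, given $\pi$ as in the statement, write $\pi=\alpha v$ with $\alpha$ an entrance. Both $u$ and $U(\alpha)$ are prefixes of $U(\pi)$, so $|U(\alpha)|<|u|$. Therefore $|U(\pi)|\le|u|+|v|+K$.

Suppose there is no such $u$. For each $u\in\Sigma^*$, choose $U\in F$ and an entrance $\alpha$ with $u\sqsubseteq U(\alpha)$. The shortest prefix $\beta$ of $\alpha$ with $u\sqsubseteq U(\beta)$ satisfies $|U(\beta)|\le|u|+K$. Deleting cycles from the part of the path after $\beta$ leaves an entrance $\alpha_u$ that extends $\beta$ by fewer than $K$ symbols. Thus
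$$u\sqsubseteq U(\alpha_u)\qquad\text{and}\qquad|U(\alpha_u)|\le|u|+K^2.$$

Map each of the $(n+1)b^n$ pairs $(u,v)$ with $|u|+|v|=n$ to $(U,\alpha_uv)$, where $U$ is the machine chosen for $u$. This map is injective. The input $\alpha_uv$ has only one prefix that is an entrance, which identifies $\alpha_u$ and $v$, and $u$ is then the prefix of $U(\alpha_u)$ of length $n-|v|$.

Each of these inputs has an output of length at most $n+K^2+K$. By losslessness, a machine in $F$ has at most $Kb^{n+K^2+K+1}$ inputs with such an output. Hence
$$(n+1)b^n\le|F|\,K\,b^{n+K^2+K+1},$$
which is false for large $n$. □

It remains to treat programs that never reach a slow state. We use Kraft sums along paths, a standard tool for lossless encoders [12, 8]. The input and output weights are combined by a geometric mean, as in the Bhattacharyya bound.

**Lemma 4.2.** *There is an $\eta\in(0,1)$ such that, for all sufficiently large $n$, fewer than $b^{(1-\eta)n}$ strings of length $n$ are outputs of fast paths of length at most $n$ in machines of $F$.*

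*Proof.* Give a path with input $v$ and output $y$ the *weight* $b^{-(|v|+|y|)/2}$. Weights multiply when paths are concatenated.

Fix a state $q$ of $U\in F$. Let $\Gamma$ be the prefix-free set of nonempty inputs that lead from $q$ back to $q$ for the first time. By losslessness, distinct sequences of members of $\Gamma$ give distinct outputs from $q$. The arithmetic–geometric mean inequality and the Kraft–McMillan inequality give
$$\theta_q:=\sum_{\gamma\in\Gamma}b^{-(|\gamma|+|U_q(\gamma)|)/2}
\le\frac12\sum_{\gamma\in\Gamma}b^{-|\gamma|}+\frac12\sum_{\gamma\in\Gamma}b^{-|U_q(\gamma)|}\le1.$$

We claim that $\theta_q=1$ forces $q$ to be slow. Equality requires $|U_q(\gamma)|=|\gamma|$ for all $\gamma\in\Gamma$, and $\sum_\gamma b^{-|\gamma|}=1$. By the latter, every nonempty string is a prefix or an extension of a member of $\Gamma$, since otherwise adding it to $\Gamma$ would violate the Kraft–McMillan inequality. Stripping members of $\Gamma$ from the front, we see that every $v$ is a prefix of a string in $\Gamma^*$. So after reading $v$ from $q$, the machine can return to $q$, and it can do so on an input $w$ with $|w|<K$. Then $vw\in\Gamma^*$, and
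$$|U_q(v)|\le|U_q(vw)|=|vw|\le|v|+K.$$
This proves the claim.

For fast $q$, the paths from $q$ to $q$, including the empty one, therefore have finite total weight $1/(1-\theta_q)$. Every fast path consists of at most $K$ such closed paths joined by single transitions: cut at the last visit to its first state, take the next transition, and repeat. There are finitely many choices of the base states and joining transitions. Hence the total weight of all fast paths is finite.

Let $W_m$ be the total weight of the fast paths of length $m$, over all starting states and all machines in $F$. We have shown that $W_m\to0$, and splitting paths gives $W_{m+m'}\le W_mW_{m'}$. Thus $W_m=O(\rho^m)$ for some $\rho\in(0,1)$.

A path of length at most $n$ with an output of length $n$ has weight at least $b^{-n}$ and length at least $n/K$. The number of such fast paths is therefore at most
$$b^n\sum_{m\ge n/K}W_m=O(b^n\rho^{n/K}).$$
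Any $\eta\in(0,1)$ with $b^{-\eta}>\rho^{1/K}$ has the required property. □

The two lemmas together yield the counterexample.

**Theorem 4.3.** *There is a four-state FST $T$ with the following property. For every $k'$ there is an $\epsilon>0$ such that, for all sufficiently large $n$, some $x\in\Sigma^n$ satisfies $\mathrm{D}_T(x)\le n$ and*
$$\mathrm{D}^{k'}_{\mathrm{ILFS}}(x)\ge\mathrm{D}_T(x)+\epsilon n.$$
*In particular, if $k\ge|T|$, then (1.2) fails for every $k'$, even with $o(|x|)$ added to its right side.*

*Proof.* The machine $T$ begins by reading its input in pairs.

- On a pair $0a$, it outputs $a$.
- On a pair $a0$ with $a\ne0$, it outputs $000$.
- On any other pair, it outputs nothing and copies all later input symbol by symbol.

It needs one state between pairs, two to record whether a pair began with $0$, and one for copying.

Apply Lemmas 4.1 and 4.2 to $F=\mathrm{ILFST}^{\le k'}$, obtaining $u$ and $\eta$. Let $j=\lfloor\eta n/4\rfloor$, and consider the strings of length $n$ of the form
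$$x=u\,0^{3j}\,v.$$
Each has a program on $T$ that spells $u$ in pairs and continues with $(10)^j\,11\,v$. Hence
$$\mathrm{D}_T(x)\le2|u|+2j+2+|v|=n-j+|u|+2,$$
which is at most $n$ when $n$ is large.

For large $n$ we also have $|u|+3j\le\eta n$, so there are at least $b^{(1-\eta)n}$ such strings. By Lemma 4.2, we can choose $x$ among them that is not the output of any fast path of length at most $n$. Let $\pi$ be a program for $x$ on a machine in $F$. If its path is fast, then $|\pi|>n$. Otherwise $|\pi|\ge n-|u|-K$ by Lemma 4.1. Therefore
$$\mathrm{D}^{k'}_{\mathrm{ILFS}}(x)-\mathrm{D}_T(x)\ge j-2|u|-K-2\ge\eta n/5$$
for all sufficiently large $n$. □

The argument for (1.2) in [4] removes colliding paths one after another, aiming to reach an ILFST without lengthening any shortest program. For the transducer of Theorem 4.3, no procedure can achieve this. The dimension characterization is unaffected, since its proof in §3 needs only the factor $1+\epsilon$.
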